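\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\DP}{\mathrm{DP}_{\!d}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title[Nonlinear ICA From a Single Channel]{Nonlinear Independent Component Analysis\\ From a Single Channel, Without a Dynamical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the recovery of a $d$-dimensional continuous-time source $S$ from one scalar mixture $X=f(S)$, where the sensor $f$, the number $d$ and the law of $S$ are all unknown. The identifiability theory of nonlinear Independent Component Analysis (ICA) takes $f$ to be injective. We show that injectivity can be replaced by a comparison of smoothness. Almost every $C^\nu$-function $f:\R^d\to\R$ is one-to-one on the set of \emph{all} non-constant $C^r$-paths if $r>\nu$, while for $d\geq2$ and $r\leq\nu$ no such function is. The inverse is H\"older stable, with optimal exponent $(r-\nu+1)/r$ up to an arbitrarily small loss. Our main theorem shows that the inversion can be performed blindly: under non-degeneracy conditions, the law of the one observed channel determines $d$, and it determines $f$ and $S$ up to a diffeomorphism of $\R^d$. No Markov property, stationarity, sparsity or equation of motion is assumed. Smooth independent sources that meet the conditions of Schell and Oberhauser are therefore identifiable, up to order and monotone scaling, from one generic channel instead of $d$. We also obtain a consistent blind estimator.
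\end{abstract}

\maketitle

\section{Introduction}
\noindent
A measuring device often responds to more quantities than it has output channels. If $S=(S^1,\dots,S^d)$ collects these quantities and $f$ is the response of the device, then in the extreme case all that is recorded is one real-valued signal
\begin{equation}\label{eq:model}
X_t=f(S^1_t,\dots,S^d_t),\qquad t\in[0,1].
\end{equation}
We call $f:\R^d\to\R$ the \emph{sensor} and $S$ the \emph{source}. For this model, the problem of Blind Source Separation reads as follows.
\begin{equation}\label{eq:question}
\begin{gathered}
\text{\emph{Can the $d$ signals $S^1,\dots,S^d$ be recovered from the one signal $X$,}}\\[-0.3em]
\text{\emph{if neither $f$, nor $d$, nor a dynamical model for $S$ is known?}}
\end{gathered}
\end{equation}
A single value $X_t$ only confines $S_t$ to a level set of $f$, so one expects a negative answer. The next example shows where this expectation comes from and where it has a gap.

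\begin{example}
Let one microphone record the sum $X=S^1+S^2$ of two voices. For any signal $w$, the pair $(S^1+w,S^2-w)$ produces the same recording. For a nonlinear sensor we can likewise slide the source along the level sets of $f$ without changing $X$. In doing so, however, the new source picks up the irregularities of these level sets. Suppose that $f$ has two derivatives and no more, while the sources of interest have three. Then it is no longer clear that any of the displaced signals is a legitimate source. We shall see that, for almost every such sensor, none is.\hfill$\blacklozenge$
\end{example}

\noindent
Independent Component Analysis resolves the blindness in \eqref{eq:question} by assuming that the components of $S$ are independent. This suffices for invertible linear mixtures of non-Gaussian variables \cite{COM}, but not for nonlinear ones \cite{HYP}. Temporal structure restores identifiability, as was shown by Hyv\"arinen and Morioka \cite{HYM} and H\"alv\"a et al.\ \cite{HAL} in discrete time, and by Schell and Oberhauser \cite{SO} for continuous-time processes. These results assume that the mixing map is injective, so that there are at least as many channels as sources. In \cite[Section 2]{SO} this is described as a necessity. For linear maps it is one: with too few channels the mixing matrix may remain identifiable, but in general the sources do not \cite{ERK,WS}.

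Our starting point is the view, taken in \cite{SO}, of a source as a random element of a path space. What has to be injective is then the map $x\mapsto f\circ x$ on paths, and no count of dimensions stands in the way of this. Our contributions are the following.

\begin{description}[leftmargin=1.5em]
\item[Inversion of a Single Channel] Almost every sensor of class $C^\nu$ is injective on all non-constant paths of class $C^r$, $r>\nu$, in any dimension $d$. The threshold is exact, and we find the optimal exponent of stability under noise and time-discretisation (Theorems~\ref{thm:generic} and~\ref{thm:inversion}). This is an embedding theorem of Takens type in which there is no dynamical system.
\item[Blind Identifiability] The true source is an instantaneous function of any other admissible source that explains the data, whatever its dimension and whatever its $C^1$-sensor (Theorem~\ref{thm:main}). This reduces single-channel separation to the invertible case, and so answers \eqref{eq:question} in the affirmative (Theorem~\ref{thm:ica}).
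\item[Consistency] Over a compact class of models, an autoencoder fitted to time-discretised recordings of one channel recovers the number of sources and the sources themselves (Theorem~\ref{thm:consistency}).
\end{description}

\noindent
Section~\ref{sect:summary} explains these results informally, and Section~\ref{sect:SO} recalls the invertible theory. Section~\ref{sect:sensors} isolates the one property of a typical sensor on which everything rests. We use it to invert a known sensor (Section~\ref{sect:inversion}) and then an unknown one (Section~\ref{sect:blind}). Examples and statistical consequences follow in Sections~\ref{sect:examples} and~\ref{sect:consistency}. Four technical proofs are given in the appendix.

\section{Summary of Contribution}\label{sect:summary}

\subsection{Inversion (Theorems \ref{thm:generic}, \ref{thm:inversion})}
On a time window of length $\ell$, a $C^r$-path agrees with a polynomial up to an error of order $\ell^r$. At this precision it has a bounded number of degrees of freedom. A typical $C^\nu$-sensor has unpredictable detail of size $\ell^\nu$ at spatial scale $\ell$. If $r>\nu$, this detail is much larger than the Taylor error. Each further sample in the window is then a new test that a wrong path is unlikely to pass, and a bounded number of samples eliminates all wrong paths at once.

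\subsection{Identifiability (Theorems \ref{thm:main}, \ref{thm:ica})}
Suppose that $X=g(Y)$ is a second explanation of the data. Nothing is known about the detail of $g$, which may have been built from $f$ by an adversary. We therefore use $g$ only through the fact that two $Y$-paths give the same reading where they cross. We arrange $2M$ short pieces of $Y$-paths in a grid. The corresponding pieces of $S$-paths have $O(M)$ degrees of freedom but must pass $M^2$ tests. They can only do so by running through the same place. Thus $Y_t$ determines $S_t$. Independence of the sources enters only afterwards, to remove a remaining diffeomorphism.

\subsection{Consistency (Theorem \ref{thm:consistency})}
The identifiability theorem holds for every coupling of the two explanations. It can therefore be applied to limit points of the joint empirical law of true and fitted sources, and this gives consistency.

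\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. For real $\mu\geq0$, the class $C^\mu$ consists of the functions with $\lfloor\mu\rfloor$ continuous derivatives, the last of which are locally $(\mu-\lfloor\mu\rfloor)$-H\"older if $\mu$ is not an integer. The space $C^\mu(\R^d)$ carries the topology of $C^\mu$-convergence on compact sets. Paths are defined on $[0,1]$, and $\|x\|_\mu$ is their $C^\mu$-norm. Throughout,
\[
\nu\geq1\ \text{ is the smoothness of the sensor},\qquad r>1\ \text{ that of the source},\qquad k:=\lceil r\rceil-1 .
\]
The space of polynomial curves in $\R^d$ of degree at most $k$ is denoted $\Pol_d$. If $p\in\Pol_d$ is the Taylor polynomial of a path $x$ at time $t$, then
\begin{equation}\label{eq:taylor}
|x_{t+s}-p(s)|\leq C\|x\|_r\,|s|^r .
\end{equation}
A process is \emph{IC} if its component processes are mutually independent. The group $\DP$ consists of the diffeomorphisms of $\R^d$ of the form $x\mapsto(h_1(x_{\sigma(1)}),\dots,h_d(x_{\sigma(d)}))$, with $\sigma$ a permutation. Positive constants $c,C$ may change from line to line.

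\section{The Framework of Invertible Nonlinear ICA}\label{sect:SO}
\noindent
We call an IC process \emph{contrastive} if it is $\alpha$-, $\beta$- or $\gamma$-contrastive in the sense of \cite[Definitions 6, 7]{SO}. These are non-degeneracy conditions on the two-time marginals. We spell out the third, which is the one used in our example. For a pair of times $\mathfrak p=(s,t)$ with $s<t$, let $\xi^i_{\mathfrak p}$ be the mixed second derivative of the log-density of $(S^i_s,S^i_t)$. An IC process with full support is $\gamma$-contrastive if the following holds for all $x$ in a dense open subset of $\R^d$. There are $x'\in\R^d$ and pairs $\mathfrak p_0,\mathfrak p_1,\mathfrak p_2$ whose densities are positive and $C^2$ near $(x,x')$, $(x,x)$ and $(x',x')$ respectively, and for which the numbers
\[
\xi^i_{\mathfrak p_1}(x_i,x_i)\,\xi^i_{\mathfrak p_2}(x_i',x_i')\,/\,\xi^i_{\mathfrak p_0}(x_i,x_i')^2,\qquad i\in[d],
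\]
are well defined and pairwise distinct.

\begin{theorem}[Schell and Oberhauser {\cite[Theorems 2, 3 and A.1]{SO}}]\label{thm:SO}
Let $S$ be a continuous contrastive process such that $S_0$ has support $\R^d$, and let $\varrho$ be a $C^2$-diffeomorphism of $\R^d$. Then $\varrho(S)$ is IC if and only if $\varrho\in\DP$.
\end{theorem}

\noindent
For invertible mixtures, two explanations $f(S)=g(Y)$ are trivially related by the diffeomorphism $\varrho=g^{-1}\circ f$. In the model \eqref{eq:model}, the existence of such a map is the whole difficulty.

\section{Modelling Sensors as Functions of Finite Smoothness}\label{sect:sensors}
\noindent
The property we need says that a sensor cannot produce many accurate coincidences of values out of few parameters.

A \emph{configuration} with $P$ parameters and $N$ pairs is a polynomial map with integer coefficients
\[
\R^P\ni\theta\longmapsto\big(v_j(\theta),w_j(\theta)\big)_{j\in[N]}\in(\R^d\times\R^d)^N .
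\]
Pairs $(v_j,w_j)_{j\in[N]}$ are \emph{$(\lambda,\delta)$-separated} if $|v_i-v_j|\geq\lambda$ for all $i\neq j$ and $|v_j-w_j|\geq\delta$ for all $j$.

\begin{definition}[Rigid Sensor]\label{def:rigid}
A function $f\in C^1(\R^d)$ is \emph{$\nu$-rigid} if it has the following two properties.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} For each configuration, each $K\geq1$, and all $a\geq1$ and $b>0$ with
\begin{equation}\label{eq:count}
N\,(b-a-\nu+1)>3bP,
\end{equation}
there is $\lambda_0>0$ such that
\[
\max_{j\in[N]}\big|f(v_j(\theta))-f(w_j(\theta))\big|\geq\lambda^b
\]
whenever $0<\lambda\leq\lambda_0$, $|\theta|\leq K$, and the pairs at $\theta$ are $(\lambda,\lambda^a)$-separated.
\item\label{R2} For each $v\in\R^d\setminus\{0\}$, we have $\nabla f\cdot v\neq0$ almost everywhere.
\end{enumerate}
\end{definition}

\noindent
This definition makes no reference to a source. We show that it is satisfied typically, in two senses.

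The \emph{Mat\'ern field} of smoothness $\nu$ is the centred stationary Gaussian field $G$ on $\R^d$ with spectral density proportional to $(1+|\xi|^2)^{-\nu-d/2}$. It is a standard prior for an unknown nonlinearity. Its realisations are $C^\mu$ for every $\mu<\nu$, and its Cameron--Martin space is the Sobolev space $H=H^{\nu+d/2}(\R^d)$, see e.g.\ \cite{VZ}.

A Borel subset $A$ of a complete metric linear space is \emph{prevalent} if some compactly supported probability measure gives full mass to every translate of $A$. One then says that \emph{almost every} element lies in $A$. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent \cite{HSY}.

\begin{theorem}[Typical Sensors Are Rigid]\label{thm:generic}\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $f_0\in C^1(\R^d)$ be arbitrary, and let $G$ be a Mat\'ern field of smoothness $\nu>1$ and of any positive variance. Then $f_0+G$ is $\nu$-rigid with probability one.
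\item For each $\nu\geq1$, almost every $f\in C^\nu(\R^d)$ is $\nu$-rigid.
\end{enumerate}
\end{theorem}

\noindent
The probabilistic input is the following small-ball estimate, proved in Appendix~\ref{pf:smallball}.

\begin{lemma}\label{lem:smallball}
Let $f=f_0+G$ be as in Theorem \ref{thm:generic}\,(i). There is $C$ such that, for all $0<\delta\leq\lambda\leq1$, all $(\lambda,\delta)$-separated pairs $(v_j,w_j)_{j\in[N]}$ and all $\varepsilon>0$,
\[
\Prob\Big(\max_{j\in[N]}|f(v_j)-f(w_j)|\leq\varepsilon\Big)\leq\Big(\frac{C\varepsilon}{\delta\lambda^{\nu-1}}\Big)^{N/3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
The conclusion of \ref{R1} becomes stronger if $a$ is increased or $b$ is decreased, and \eqref{eq:count} is an open condition. It thus suffices to check \ref{R1} for rational $a,b$ and integer $K$, which leaves countably many cases.

(i) Fix one such case, and note that \eqref{eq:count} implies $b>a$. Let $B$ be a ball that contains all points $v_j(\theta),w_j(\theta)$ with $|\theta|\leq K$. The configuration is Lipschitz on $\{|\theta|\leq K\}$. So for each dyadic $\lambda\leq1$ this set has a subset $\Theta_\lambda$, of size at most $C\lambda^{-bP}$, such that any $\theta$ can be replaced by an element of $\Theta_\lambda$ without moving any point by more than $\lambda^b$.

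For $L\in\N$, let $A_{\lambda,L}$ be the event that for some $\theta\in\Theta_\lambda$ the pairs are $(\lambda/4,(\lambda/4)^a)$-separated and
\[
\max_j|f(v_j(\theta))-f(w_j(\theta))|\leq(1+2L)\lambda^b .
\]
Lemma~\ref{lem:smallball} gives
\[
\Prob(A_{\lambda,L})\leq C_L\,\lambda^{-bP+N(b-a-\nu+1)/3},
\]
which is summable over dyadic $\lambda$ by \eqref{eq:count}. Hence almost surely, for every $L$, only finitely many of the events $A_{\lambda,L}$ occur.

Take $L$ larger than the Lipschitz constant of $f$ on $B$. Suppose that the inequality in \ref{R1} fails for some $\theta$ at a scale in $(\lambda/2,\lambda]$, and replace $\theta$ by its neighbour in $\Theta_\lambda$. As $b>a\geq1$, we find that $A_{\lambda,L}$ occurs if $\lambda$ is small. There are therefore no failures at small scales, which is \ref{R1}.

For distinct $x_1,\dots,x_d$, the Gaussian vector $(\nabla G(x_i))_{i\in[d]}$ is non-degenerate, because $H$ contains all test functions. By Fubini's theorem, almost surely $\det(\nabla f(x_1),\dots,\nabla f(x_d))\neq0$ for almost every $(x_1,\dots,x_d)$. If $\nabla f\cdot v$ vanished on a set $E$ of positive measure for some $v\neq0$, this determinant would vanish on $E^d$. This proves \ref{R2}.

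(ii) The rigid sensors form a Borel set. Indeed, \ref{R1} is a closed condition on $f$ once the case and $\lambda_0$ are fixed. For each $j\in\N$, so is the existence of a unit vector $v$ with $\Leb\{|x|\leq j:\nabla f(x)\cdot v=0\}\geq1/j$.

Let $\nu'>\nu$. The Mat\'ern field of smoothness $\nu'$ has a tight law on $C^\nu(\R^d)$, by the compact embedding of H\"older spaces. Conditioning this law on a compact set, we see from (i) that almost every $f\in C^\nu(\R^d)$ is $\nu'$-rigid. So almost every $f$ is $\nu'$-rigid for all rational $\nu'>\nu$. Since \eqref{eq:count} is strict, such an $f$ is $\nu$-rigid.
\end{proof}

\section{An Inversion Theorem for a Single Channel}\label{sect:inversion}
\noindent
In this section the sensor is known and the source is an arbitrary deterministic path. Put
\[
\kappa_*:=\frac{r-\nu+1}{r}.
\]
We call two paths $x,x'$ \emph{$(n,\varepsilon)$-indistinguishable} if $|f(x_{j/n})-f(x'_{j/n})|\leq\varepsilon$ for $j=0,\dots,n$. Here $n\in\N$ and $\varepsilon\in[0,1]$.

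\begin{theorem}[Inversion]\label{thm:inversion}
Let $f$ be $\nu$-rigid and $r>\nu$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $x,x'$ are $C^r$-paths in $\R^d$ with $f\circ x=f\circ x'$ and $x$ is not constant, then $x=x'$.
\item For all $K\geq1$ and $0<\kappa<\kappa_*$ there is $C$ with the following property. If $x,x'$ are $(n,\varepsilon)$-indistinguishable and $\|x\|_r,\|x'\|_r\leq K$, then
\[
|x_t-x'_t|\leq C\,(\varepsilon+n^{-r})^{\kappa}\qquad\text{at each $t$ with }|\dot x_t|\geq1/K .
\]
\end{enumerate}
Both statements are sharp. Let $d\geq2$, let $f\in C^\nu(\R^d)$ be arbitrary, and let $x$ be a path with $\|x\|_r<K$ and $\nabla f(x_t)\neq0$ for some $t\in(0,1)$.
\begin{enumerate}[label=\upshape(\roman*),resume]
\item If $r\leq\nu$, there is a $C^r$-path $x'\neq x$ with $f\circ x'=f\circ x$.
\item If $r>\nu$, there is $c>0$ such that, for all $n$ and $\varepsilon$, some path $x'$ with $\|x'\|_r\leq K$ is $(n,\varepsilon)$-indistinguishable from $x$ and has $|x_t-x'_t|\geq c\,(\varepsilon+n^{-r})^{\kappa_*}$.
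\end{enumerate}
\end{theorem}

\noindent
The exponent $\kappa_*$ does not depend on the number of sources. By (ii), one may decode by taking any path of norm at most $K$ that fits the samples. The proof rests on a local statement about polynomial curves.

\begin{lemma}\label{lem:local}
Let $f$ be $\nu$-rigid, $a\geq1$ and $b>a+\nu-1$. There is $M\in\N$ such that for each $K\geq1$ there are $C,\ell_0>0$ with the following property. Let $\ell\leq\ell_0$, and let $p,q\in\Pol_d$ have coefficients bounded by $K$, with $|\dot p(0)|\geq1/K$ and
\[
|f(p(j\ell))-f(q(j\ell))|\leq\ell^b\qquad(j=0,\dots,M).
\]
Then $|p(s)-q(s)|\leq C\ell^a$ for $|s|\leq(M+1)\ell$.
\end{lemma}

\begin{proof}
Let $P=2d(k+1)+1$. Choose $b'\in(a+\nu-1,b)$ and then $N$ with $N(b'-a-\nu+1)>3b'P$. Set $M=N+k-1$ and $\lambda=\ell/(2K)$. For small $\ell$, the points $p(0),p(\ell),\dots,p(M\ell)$ are at least $\lambda$ apart, and $\ell^b<\lambda^{b'}$.

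For each set $J\subseteq\{0,\dots,M\}$ of size $N$, the pairs $(p(j\ell),q(j\ell))_{j\in J}$ form a configuration in the $P$ parameters $(p,q,\ell)$. By \ref{R1}, none of these finitely many configurations is $(\lambda,\lambda^a)$-separated once $\ell$ is small. So at most $N-1$ indices $j$ have $|p(j\ell)-q(j\ell)|\geq\lambda^a$, and at least $k+1$ indices do not. Lagrange interpolation of $p-q$ at the latter gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inversion}]
(ii) Choose $a$ and $b$ with $\max(1,\kappa r)\leq a<r-\nu+1$ and $a+\nu-1<b<r$, and take $M$ from Lemma~\ref{lem:local}. Let $\ell$ be the least positive multiple of $1/n$ with $\ell^r\geq\varepsilon$, so that $\ell^r\leq C(\varepsilon+n^{-r})$. We may assume that $\ell$ is below any fixed threshold, since otherwise the claim holds for large $C$.

Pick a sampling time $t_0$ with $t\in[t_0,t_0+M\ell]\subseteq[0,1]$, and let $p,q$ be the Taylor polynomials of $x,x'$ at $t_0$. Then $|\dot p(0)|\geq1/(2K)$. Since $f$ is locally Lipschitz, \eqref{eq:taylor} gives
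\[
|f(p(j\ell))-f(q(j\ell))|\leq\varepsilon+C\ell^r\leq\ell^b\qquad(j=0,\dots,M).
\]
Lemma~\ref{lem:local} and \eqref{eq:taylor} now yield $|x_t-x'_t|\leq C\ell^a+C\ell^r\leq C\ell^{\kappa r}$.

(i) Apply (ii) with $\varepsilon=0$ and $n\to\infty$, also with $x$ and $x'$ interchanged. Then $x=x'$ on the non-empty open set where $\dot x\neq0$ or $\dot x'\neq0$. So $\dot x=\dot x'$ on this set, and both derivatives vanish off it. Hence $x-x'$ is constant, and the constant is zero.

Parts (iii) and (iv) are proved in Appendix~\ref{pf:sharp}.
\end{proof}

\noindent
By (iii), no infinitely smooth sensor works for all smooth paths at once. For any one smooth source, however, a generic such sensor does.

\begin{corollary}\label{cor:smooth}
Let $S$ be any process in $\R^d$ with non-constant $C^\infty$-paths. For all $f$ in a residual subset of $C^\infty(\R^d)$, the process $S$ is almost surely a Borel function of the path $f(S)$.
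\end{corollary}

\begin{proof}
The non-constant $C^\infty$-paths form a Polish space, so the law of $S$ is carried by an increasing union of compact sets $\mathcal K_j$ of such paths. Let $O_j$ be the set of continuous $f$ with $f\circ x\neq f\circ x'$ for all $x,x'\in\mathcal K_j$ with $\|x-x'\|_0\geq1/j$. By compactness, $O_j$ is open in $C^0(\R^d)$. For each integer $\nu$ it contains all $\nu$-rigid sensors, and so it is dense in $C^\nu(\R^d)$. Mollification then shows that $O_j\cap C^\infty(\R^d)$ is open and dense in $C^\infty(\R^d)$. For $f\in\bigcap_jO_j$, the map $x\mapsto f\circ x$ is continuous and injective on the $\sigma$-compact set $\bigcup_j\mathcal K_j$, and hence has a Borel inverse.
\end{proof}

\section{An Identifiability Theorem for Single-Channel Mixtures}\label{sect:blind}

\subsection{Overview}
We now suppose that the sensor is unknown, and compare two explanations
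\begin{equation}\label{eq:two}
f(S)=g(Y),\qquad S\text{ in }\R^d,\quad Y\text{ in }\R^e,
\end{equation}
of the same recording. If $f(S)$ and $g(Y)$ are merely equal in law, then $S$ and $Y$ can be coupled so that \eqref{eq:two} holds almost surely \cite[Theorem 6.10]{KAL}. Everything below applies to any such coupling.

Theorem~\ref{thm:inversion} shows that the path $Y$ determines the path $S$. This still allows $S_t$ to depend on the direction or curvature with which $Y$ passes through $Y_t$, or on $t$ itself. To exclude such dependence we need to be able to translate short pieces of $Y$. This is what admissibility provides.

\begin{definition}[Admissible and Regular Sources]\label{def:sources}
A process $S$ in $\R^d$ is \emph{$r$-admissible} if it has $C^r$-paths and, for each $t$,
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\dot S_t\neq0$ almost surely, and the conditional law of $S_t$ given $(\dot S_t,\dots,S^{(k)}_t)$ is almost surely absolutely continuous.
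\end{enumerate}
For small $h>0$, let $u_h$ be the cubic curve with $u_h(jh)=S_{jh}-S_0$ for $j=0,1,2,3$. An $r$-admissible process is \emph{$r$-regular} if, in addition,
\begin{enumerate}[label=(A\arabic*),resume]
\item\label{A2} its paths are $C^3$, and $\|S\|_3$ has moments of all orders;
\item\label{A3} for each point of $\R^d$ there are a neighbourhood $U$, a non-empty open set $O$ of cubic curves vanishing at $0$, and $c>0$, such that for all small $h$ the law of $(S_0,u_h)$ dominates $c\cdot\Leb$ on $U\times O$.
\end{enumerate}
\end{definition}

\noindent
Condition \ref{A1} holds whenever $(S_t,\dot S_t,\dots,S_t^{(k)})$ has a joint density. For $r\leq2$ it involves only position and velocity. Conditions \ref{A2} and \ref{A3} serve only to turn a measurable map into a differentiable one. Note that \ref{A3} gives $S_0$ full support.

\subsection{Main Theorem}

\begin{theorem}[Identifiability]\label{thm:main}
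Let $f$ be $\nu$-rigid and $r>\nu$. Let $S$ and $Y$ be $r$-admissible processes that satisfy \eqref{eq:two} for some $e\in\N$ and some $g\in C^1(\R^e)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item There is a Borel map $\pi:\R^e\to\R^d$ such that $S_t=\pi(Y_t)$ almost surely, for each $t\in[0,1)$.
\item If $S$ and $Y$ are $r$-regular, then $\pi$ can be chosen of class $C^2$. Moreover $g=f\circ\pi$ and $e\geq d$.
\item If in addition $g$ is $\nu$-rigid, then $e=d$ and $\pi$ is a $C^2$-diffeomorphism of $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix two times $t,t'\in[0,1)$, which may be equal.

\emph{Step 1: Reduction to Taylor polynomials.}
Write the Taylor polynomial of $Y$ at $t$ as $y+u(s)$, where $y=Y_t$ and $u\in\Pol_e$ has $u(0)=0$. Let $\omega$ be an independent uniform variable and put $\zeta=(u,\omega)$. By the randomisation lemma \cite[Lemma 3.22]{KAL}, there is a Borel map $(y,\zeta)\mapsto p_{y,\zeta}\in\Pol_d$ such that $(y+u,\,p_{y,\zeta})$ has the joint law of the Taylor polynomials of $Y$ and $S$ at $t$. Define the Borel functions
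\[
K_{y,\zeta}:=\sup_{0<s\leq1-t}\frac{|g(y+u(s))-f(p_{y,\zeta}(s))|}{s^r}\in[0,\infty],\qquad A_{y,\zeta}:=\nabla g(y)\cdot\dot u(0).
\]
Call $(y,\zeta)$ \emph{good} if $K_{y,\zeta}<\infty$ and $A_{y,\zeta}\neq0$. The random pair $(y,\zeta)$ is almost surely good. Indeed, $K$ is finite by \eqref{eq:two} and \eqref{eq:taylor}, since $f$ and $g$ are locally Lipschitz. Further, $\nabla g(Y_t)\cdot\dot Y_t=\nabla f(S_t)\cdot\dot S_t$, which is almost surely non-zero by \ref{R2} and \ref{A1}.

Define $\zeta'=(u',\omega')$, $p'$, $K'$, $A'$ and goodness in the same way at time $t'$. We claim the following.
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{For all fixed $\zeta,\zeta'$ and Lebesgue-almost every $y$:}\\[-0.2em]
\text{if $(y,\zeta)$ and $(y,\zeta')$ are good, then }\ p_{y,\zeta}(0)=p'_{y,\zeta'}(0).
\end{gathered}
\end{equation}
In Steps 2 and 3 we fix $\zeta,\zeta'$ and drop them from the notation.

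\emph{Step 2: A grid of translated curves.}
By Lusin's theorem, the translates $F(\cdot+h)$ of a Borel map $F$ from $\R^e$ to a separable metric space converge to $F$ locally in measure as $h\to0$. A diagonal argument thus gives a sequence of scales $\ell\to0$ along which, for almost every $y$ and every $j\in\N$,
\begin{equation}\label{eq:lusin}
(p,K)_{y+u'(j\ell)}\to(p,K)_y\qquad\text{and}\qquad(p',K')_{y+u(j\ell)}\to(p',K')_y .
\end{equation}
From now on $\ell$ runs through this sequence. Fix a point $y$ which satisfies \eqref{eq:lusin} and is good for both $\zeta$ and $\zeta'$.

Choose $b\in(\nu,r)$, and then $M\in\N$ so large that
\begin{equation}\label{eq:M}
M^2(b-\nu)>3bP\qquad\text{for}\qquad P:=2Md(k+1)+1 .
\end{equation}
Choose $L\in\N$ with $L|A'_y|\geq M|A_y|$. For $i,j\in[M]$, consider the grid points and the curves
\[
z_{ij}:=y+u'(iL\ell)+u(j\ell),\qquad p_i:=p_{y+u'(iL\ell)},\qquad q_j:=p'_{y+u(j\ell)} .
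\]
The point $z_{ij}$ lies on the translate of $u$ that starts at $y+u'(iL\ell)$, and also on the translate of $u'$ that starts at $y+u(j\ell)$. Set
\[
v_{ij}:=p_i(j\ell),\qquad w_{ij}:=q_j(iL\ell).
\]
By \eqref{eq:lusin}, the constants $K$ and $K'$ of these $2M$ translates are bounded for small $\ell$. Hence
\begin{equation}\label{eq:match}
|f(v_{ij})-g(z_{ij})|\leq C\ell^r\qquad\text{and}\qquad|f(w_{ij})-g(z_{ij})|\leq C\ell^r .
\end{equation}

\emph{Step 3: Counting.}
The $N=M^2$ pairs $(v_{ij},w_{ij})$ form a configuration in the $P$ parameters $(p_1,\dots,p_M,q_1,\dots,q_M,\ell)$. These parameters stay bounded, by \eqref{eq:lusin}. Since $g$ is differentiable at $y$,
\[
g(z_{ij})=g(y)+\ell\,(iLA'_y+jA_y)+o(\ell).
\]
By the choice of $L$, the $M^2$ numbers $iLA'_y+jA_y$ are at least $|A_y|>0$ apart. As $r>1$, it follows from \eqref{eq:match} that the values $f(v_{ij})$ are at least $|A_y|\ell/2$ apart for small $\ell$. Since $f$ is locally Lipschitz, the points $v_{ij}$ are then at least $c\ell$ apart, with $c>0$ independent of $\ell$.

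Suppose now that $p_y(0)\neq p'_y(0)$. By \eqref{eq:lusin} we have $v_{ij}\to p_y(0)$ and $w_{ij}\to p'_y(0)$, so the pairs are $(c\ell,c\ell)$-separated for small $\ell$. Condition \eqref{eq:M} is \eqref{eq:count} with $a=1$. Thus \ref{R1} and \eqref{eq:match} give
\[
(c\ell)^b\leq\max_{i,j}|f(v_{ij})-f(w_{ij})|\leq2C\ell^r
\]
for arbitrarily small $\ell$. This is impossible because $b<r$, and \eqref{eq:claim} follows.

\emph{Step 4: Construction of $\pi$.}
Let $m,m'$ be the laws of $\zeta,\zeta'$. By \ref{A1}, the pair $(Y_t,\zeta)$ has a density $\phi$ with respect to $\Leb\otimes m$, and $(Y_{t'},\zeta')$ has a density $\phi'$ with respect to $\Leb\otimes m'$. Almost every point of $\{\phi>0\}$ and of $\{\phi'>0\}$ is good. By \eqref{eq:claim} and Fubini's theorem,
\[
p_{y,\zeta}(0)=p'_{y,\zeta'}(0)\quad\text{for $(\Leb\otimes m\otimes m')$-a.e.\ $(y,\zeta,\zeta')$ with }\phi(y,\zeta)\,\phi'(y,\zeta')>0 .
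\]
Let $B_t$ be the set on which the density of $Y_t$ is positive. The last display says that, for almost every $y\in B_t\cap B_{t'}$, independent draws from the law of $S_t$ given $Y_t=y$ and from the law of $S_{t'}$ given $Y_{t'}=y$ coincide almost surely. These two laws are therefore the same point mass.

Taking $t'=t$, we obtain Borel maps $\pi_t$ with $S_t=\pi_t(Y_t)$ almost surely. Taking $t'\neq t$, we obtain $\pi_t=\pi_{t'}$ almost everywhere on $B_t\cap B_{t'}$. There are countably many times $t_i$ such that $\bigcup_iB_{t_i}$ contains each $B_t$ up to a nullset. Gluing the maps $\pi_{t_i}$ gives $\pi$.

(ii) By Lemma~\ref{lem:smooth} in the appendix, $\pi$ agrees almost everywhere with a $C^2$-map. As each $Y_t$ has a density, we may replace $\pi$ by this map. By continuity, $S=\pi(Y)$ then holds as an identity of paths. The continuous functions $g$ and $f\circ\pi$ agree on the support of $Y_0$, which is $\R^e$. If $e<d$, then $\pi(\R^e)$ is a nullset, although $S_0$ has a density. Hence $e\geq d$.

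(iii) Interchanging the two explanations gives a $C^2$-map $\varrho$ with $Y=\varrho(S)$. Since $S_0$ and $Y_0$ have full support, $\pi\circ\varrho$ and $\varrho\circ\pi$ are identity maps.
\end{proof}

\noindent
Theorem~\ref{thm:main} does not use independence. It says that one rigid channel leaves no more ambiguity than an unknown invertible mixture does. Any criterion that removes the latter ambiguity can now be applied. For independence, this gives the answer to \eqref{eq:question}.

\begin{theorem}[Single-Channel Nonlinear ICA]\label{thm:ica}
Let $r>\nu$. Suppose that $f(S)=g(Y)$ for $\nu$-rigid sensors $f,g$ and $r$-regular processes $S,Y$ of any dimensions, and that $S$ is contrastive. Then the dimensions agree, and
\[
Y\in\DP\cdot S\qquad\text{if and only if}\qquad Y\text{ has independent components.}
\]
In this case $S=\pi(Y)$ and $g=f\circ\pi$ for one deterministic $\pi\in\DP$.
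\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:SO} to the inverse of the diffeomorphism $\pi$ from Theorem~\ref{thm:main}\,(iii).
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The mixing maps in \cite{SO} are of class $C^2$. By Theorem~\ref{thm:generic}, almost every scalar $C^2$-map qualifies for Theorem~\ref{thm:ica}, simultaneously for all $r>2$ and all sources.
\item The gap $r>\nu$ is also what gives meaning to the number of sources. If $f\in C^\nu$ and $r\leq\nu$, then $X$ has $C^r$-paths itself, and so is explained by the single source $Y=X$.
\item For sensors with several channels, Theorems~\ref{thm:inversion}\,(i), (ii), \ref{thm:main} and \ref{thm:ica} hold as soon as one channel is rigid. The proofs are applied to that channel.
\end{enumerate}
\end{remark}

\subsection{Related Work}
The nonlinear identifiability theorems of \cite{HAL,HYM,SO} assume an injective mixing map. Chen et al.\ \cite{CAR} allow a non-injective one, but assume that the latent state is a function of a window of observations. Levin \cite{LEV} separates two sounds recorded by one microphone, within a theory that presupposes invertibly related measurements. In our setting, recoverability is a conclusion. Linear single-channel ICA relies on essentially disjoint spectra \cite{DJ}, and overcomplete linear ICA \cite{ERK,WS} identifies the mixing matrix rather than the sources.

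That one generic observable can determine a multidimensional state goes back to Takens \cite{TAK}. The formulation by prevalence, and the proof by a covering argument, are due to Sauer, Yorke and Casdagli \cite{SYC}; see \cite{BGS} for a probabilistic version. These theorems concern deterministic systems, whose trajectories form a finite-dimensional family. Extensions to stochastic systems treat the forcing as given \cite{STA} or posit a stochastic differential equation \cite{GAR}. For a known diffusion model, noise-free observations carry further information in their quadratic variation, cf.\ \cite{JL}. Our paths have zero quadratic variation, obey no equation, and fill an infinite-dimensional space. To our knowledge, neither Theorem~\ref{thm:inversion} nor Theorem~\ref{thm:main} has appeared before.

Two ingredients are classical. Playing smoothness classes against each other by counting goes back to the work of Vitushkin and Kolmogorov on superpositions, see \cite{KT}, and Lemma~\ref{lem:smallball} is a form of local nondeterminism \cite{PIT}. The blind problem also resembles the reconstruction of a random scenery from the colours seen along a random walk \cite{LM}. There the lattice and the law of the walk are known, whereas here both the state space and the law of motion have to be found.

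\section{Examples of Applicable Sources}\label{sect:examples}
\noindent
Regularity is a mild requirement. It holds for non-degenerate smooth Gaussian processes, and for any smooth process with finite moments after an arbitrarily small Gaussian perturbation.

\begin{proposition}\label{prop:examples}
Let $W$ and $Z$ be independent processes in $\R^d$ with $C^{\max(r,3)}$-paths. Suppose that $\|W\|_3$ has moments of all orders, that $Z$ is Gaussian, and that $(Z_t,\dot Z_t,\dots,Z_t^{(\max(k,3))})$ has an invertible covariance matrix for each $t$. Then $S=W+Z$ is $r$-regular.
\end{proposition}

\begin{proof}
The vector $(S_t,\dots,S^{(k)}_t)$ has a density by convolution, which gives \ref{A1}. Fernique's theorem gives \ref{A2}. The vector $(S_0,u_h)$ is the sum of the corresponding vectors for $W$ and $Z$. The first is bounded by $C\|W\|_3$, uniformly in $h$. The second is Gaussian and converges, as $h\to0$, to the non-degenerate vector of Taylor coefficients of $Z$ at $0$. Its densities are therefore bounded below on each compact set, uniformly for small $h$. The same then holds for the sum, which is \ref{A3}.
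\end{proof}

\begin{example}
Let $S^1,\dots,S^d$ be independent stationary Gaussian processes with covariances $\exp(-(t-s)^2/a_i^2)$. Their paths are smooth and their spectral densities are positive, so $S$ is $r$-regular for every $r$. For almost every $(a_1,\dots,a_d)$ it is also $\gamma$-contrastive \cite[Proposition 2\,(i)]{SO}. Let $G$ be a Mat\'ern field of any smoothness $\nu>1$, drawn once and then fixed, and let
\[
X_t=S^1_t+\dots+S^d_t+\eta\,G(S_t).
\]
For $\eta=0$ and $d\geq2$, the sources are not determined by $X$. For each $\eta\neq0$ and almost every $G$, Theorem~\ref{thm:ica} applies. Among all explanations by a rigid sensor and a smooth regular IC source, the law of $X$ then determines $d$ and the sensor up to $\DP$. Each recording then determines all $d$ source paths, up to order and monotone scaling.\hfill$\blacklozenge$
\end{example}

\section{Statistical Consistency}\label{sect:consistency}

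\subsection{Sampling}
Let $S^{[1]},S^{[2]},\dots$ be independent copies of $S$. At stage $T$ we are given numbers $X_{ij}$ with
\[
\big|X_{ij}-f(S^{[i]}_{j/n})\big|\leq\varepsilon\qquad(i\in[T],\ 0\leq j\leq n),
\]
where $n=n_T\to\infty$ and $\varepsilon=\varepsilon_T\to0$.

As in \cite[Section 8]{SO}, we optimise over a compact class. Let $r>\nu$ and $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_D$. Here $\mathcal M_e$ is a set of pairs $(g,\mu)$, with $g$ a $\nu$-rigid sensor on $\R^e$ and $\mu$ the law of an $r$-regular IC process in $\R^e$. We assume that $\mathcal M_e$ is compact for locally uniform convergence of $g$ and weak convergence of $\mu$ on the space of continuous paths. (By Theorem~\ref{thm:generic} and inner regularity, there are compact sets of rigid sensors with Mat\'ern probability arbitrarily close to one.)

For $(g,\mu)\in\mathcal M_e$ and continuous paths $y^1,\dots,y^T$ in $\R^e$, consider the autoencoder objective
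\begin{equation}\label{eq:loss}
\frac1T\sum_{i=1}^T\Big(1\wedge\max_j\big|g(y^i_{j/n})-X_{ij}\big|\Big)+d_{\mathrm{BL}}\Big(\frac1T\sum_{i=1}^T\delta_{y^i},\,\mu\Big),
\end{equation}
where $d_{\mathrm{BL}}$ is the bounded-Lipschitz metric.

\subsection{The Consistency Limit}

\begin{theorem}[Consistency]\label{thm:consistency}
Let $S$ be contrastive with $(f,\Prob_S)\in\mathcal M_d$. For each $T$, let $(\hat e,\hat g,\hat\mu,\hat y^1,\dots,\hat y^T)$ minimise \eqref{eq:loss} up to an error that tends to zero. Then almost surely $\hat e=d$ for all large $T$, and
\[
\lim_{T\to\infty}\ \inf_{\pi\in\DP}\ \frac1T\sum_{i=1}^T\Big(1\wedge\big\|\pi(\hat y^i)-S^{[i]}\big\|_0\Big)=0 .
\]
\end{theorem}

\begin{proof}
We work on the almost sure event that the empirical laws of the $S^{[i]}$ converge weakly to $\Prob_S$. The objective then tends to zero at the true model and paths, and hence also at the estimates.

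Every subsequence has a further subsequence along which $\hat e=e$ is constant and $(\hat g,\hat\mu)\to(g,\mu)\in\mathcal M_e$. Along it, the empirical laws of the $\hat y^i$ converge to $\mu$. The empirical laws $Q_T$ of the pairs $(S^{[i]},\hat y^i)$ are thus tight, and we may assume that they converge to a coupling $Q$ of $\Prob_S$ and $\mu$.

The functions $(x,y)\mapsto1\wedge\max_j|\hat g(y_{j/n})-f(x_{j/n})|$ converge to $1\wedge\|g\circ y-f\circ x\|_0$ uniformly on compact sets, and their $Q_T$-integrals tend to zero. So $f\circ x=g\circ y$ holds $Q$-almost surely. By Theorem~\ref{thm:ica}, we have $e=d$, and there is $\pi\in\DP$ with $x=\pi(y)$ for $Q$-almost all $(x,y)$. The $Q_T$-integrals of the bounded continuous function $1\wedge\|\pi(y)-x\|_0$ therefore tend to zero. As the initial subsequence was arbitrary, both claims follow.
\end{proof}

\noindent
Once the sensor is known, noise of fixed size still permits recovery at a polynomial rate whose exponent does not depend on $d$. The proof is in Appendix~\ref{pf:noise}.

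\begin{proposition}\label{prop:noise}
Let $f$ be a known $\nu$-rigid sensor, $r>\nu$, $t\in(0,1)$, $K\geq1$ and $\eta>0$. Suppose that $f(x_{j/n})$, $0\leq j\leq n$, is observed with independent $\mathcal N(0,\sigma^2)$ errors. There are estimators $\hat x_t$ and a constant $C$ such that, for all large $n$ and all $x$ with $\|x\|_r\leq K$ and $|\dot x_t|\geq1/K$,
\[
\Prob\Big(|\hat x_t-x_t|\leq C\,n^{-\frac{r-\nu+1}{2r+1}+\eta}\Big)\geq1-\frac1n .
\]
\end{proposition}

\section{Conclusion}
\noindent
In continuous time, the number of channels need not limit the number of sources that can be separated. If the sources are smoother than the sensor, one typical channel determines them pathwise, and its law reduces the blind problem to the invertible one. Both facts follow from a single property of the sensor that does not depend on the source.

The results have clear limits. They concern typical sensors, and they exclude linear ones. They do not cover sources with Brownian regularity. The constants in Theorem~\ref{thm:inversion} depend on $d$ and $f$, and they must deteriorate as $f$ approaches a smooth function. We do not claim that the rate in Proposition~\ref{prop:noise} is optimal, and we give neither a rate nor an efficient algorithm for the blind estimator of Theorem~\ref{thm:consistency}. Since the grid in the proof of Theorem~\ref{thm:main} has bounded size, a quantitative version of that argument seems a natural route to such a rate.

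\appendix
\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma \ref{lem:smallball}}\label{pf:smallball}
For a test function $\psi$, a point $v$ and $\lambda\leq1$, a change of variables gives
\begin{equation}\label{eq:CM}
\big\|\lambda^\nu\psi((\cdot-v)/\lambda)\big\|_H^2=C\int|\hat\psi(\xi)|^2(\lambda^2+|\xi|^2)^{\nu+d/2}\,\mathrm d\xi\leq C_\psi .
\end{equation}
Fix a test function $\varphi$ that is supported in $\{|z|<1/2\}$ and equals $1$ on $\{|z|\leq1/4\}$. For $j\in[N]$ put $h_j=\lambda^\nu\psi_j((\cdot-v_j)/\lambda)$, with $\psi_j$ chosen as follows. If $|w_j-v_j|>\lambda/4$, let $\psi_j(z)=\varphi(2z)$. Otherwise let $\psi_j(z)=z_i\varphi(z)$, where $i$ indexes a coordinate of $w_j-v_j$ of largest modulus. In both cases $h_j$ is supported in the open ball $B_j$ of radius $\lambda/2$ around $v_j$, and by \eqref{eq:CM}
\[
\|h_j\|_H\leq C,\qquad|h_j(v_j)-h_j(w_j)|\geq\delta\lambda^{\nu-1}/\sqrt d .
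\]

The balls $B_j$ are disjoint. Join $i\neq j$ by an edge if $w_i\in B_j$ or $w_j\in B_i$. Each $w_i$ lies in at most one ball, so every subgraph has at most as many edges as vertices, and thus has a vertex of degree at most two. The graph is therefore $3$-colourable and has an independent set $J$ with $|J|\geq N/3$. For distinct $i,j\in J$, the function $h_j$ vanishes at $v_i$ and at $w_i$.

Let $\Delta_j=G(v_j)-G(w_j)$. For $j\in J$ and any reals $c_i$, the reproducing property of $H$ and the Cauchy--Schwarz inequality give
\[
|h_j(v_j)-h_j(w_j)|\leq\|h_j\|_H\cdot\operatorname{Var}\Big(\Delta_j-\sum_{i\in J\setminus\{j\}}c_i\Delta_i\Big)^{1/2}.
\]
So, given any of the other $\Delta_i$ with $i\in J$, the variable $\Delta_j$ is Gaussian with standard deviation at least $c\,\delta\lambda^{\nu-1}$. It falls into a prescribed interval of length $2\varepsilon$ with conditional probability at most $1\wedge C\varepsilon/(\delta\lambda^{\nu-1})$. The function $f_0$ only shifts these intervals. Multiplying the bounds over $j\in J$ proves the lemma.\qed

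\subsection{Proof of Theorem \ref{thm:inversion}\,(iii) and (iv)}\label{pf:sharp}
We may assume that $\partial_1f(x_t)\neq0$. Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors. The implicit function theorem gives a function $Z(s,\eta)$ of class $C^{\min(\nu,r)}$ near $(t,0)$ with $Z(s,0)=0$ and
\[
f\big(x_s+\eta\,\mathbf e_2+Z(s,\eta)\,\mathbf e_1\big)=f(x_s).
\]
Fix a smooth $\chi$ supported close to $t$ with $\chi(t)=1$. For small $\delta>0$, let $z_\delta(s)=Z(s,\delta\chi(s))$, extended by zero. The path $x+\delta\chi\mathbf e_2+z_\delta\mathbf e_1$ differs from $x$ and has the same image under $f$. If $r\leq\nu$ it is of class $C^r$, which proves (iii).

Now let $r>\nu$. From
\[
z_\delta(s)=\delta\chi(s)\int_0^1\partial_\eta Z(s,\tau\delta\chi(s))\,\mathrm d\tau
\]
we get $\|z_\delta\|_{\nu-1}\leq C\delta$. Put $\ell=\max(\varepsilon^{1/r},1/n)$ and $\delta=c\,\ell^{r-\nu+1}$. Let $z$ be the convolution of $z_\delta$, at scale $\ell$, with a test function of integral one whose moments of orders $1,\dots,\lceil\nu\rceil$ vanish. The standard estimates for such a mollifier give
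\[
\|z-z_\delta\|_0\leq C\delta\ell^{\nu-1}=Cc\,\ell^r,\qquad\|z\|_r\leq C\delta\ell^{\nu-1-r}=Cc,
\]
with $C$ independent of $c$. If $\varepsilon<n^{-r}$, so that $\ell=1/n$, we add to $z$ the function $\sum_j(z_\delta-z)(j/n)\,\varphi(ns-j)$, where $\varphi$ is a test function supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. This correction has $C^r$-norm at most $Cc$, and it makes $z$ equal to $z_\delta$ at all sampling times.

In both cases, if $c$ is small, the path $x'=x+\delta\chi\mathbf e_2+z\mathbf e_1$ has norm at most $K$ and is $(n,\varepsilon)$-indistinguishable from $x$. Finally, $|x'_t-x_t|\geq\delta\geq\frac c2(\varepsilon+n^{-r})^{\kappa_*}$.\qed

\subsection{A Lemma on Automatic Smoothness}

\begin{lemma}\label{lem:smooth}
Let $Y$ in $\R^e$ satisfy \ref{A3}, let $S$ satisfy \ref{A2}, and let $\pi$ be a Borel map with $S_t=\pi(Y_t)$ almost surely for each $t<1$. Then $\pi$ agrees almost everywhere with a $C^2$-map.
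\end{lemma}

\begin{proof}
Fix $q>e$, and let $U$ and $O$ be as in \ref{A3}, without loss of generality open and bounded. For $0\leq i\leq3$ and $(y,u)\in U\times O$, put
\[
T^i_h(y,u):=h^{-i}\sum_{j=0}^i(-1)^{i-j}\binom ij\,\pi\big(y+u(jh)\big).
\]
Evaluated at the random point $(Y_0,u_h)$, this is the $i$-th difference quotient of $S$, which is bounded by $C\|S\|_3$. Hence, for all small $h$,
\[
c\int_{U\times O}|T^i_h|^q\leq C\,\E\|S\|_3^q<\infty .
\]
The sets $U$ cover $\R^e$, so the case $i=0$ shows that $\pi\in L^q_{\mathrm{loc}}(\R^e)$.

Moving the translations onto a test function, we see that $T^i_h$ converges in the sense of distributions on $U\times O$ to
\[
\frac{\mathrm d^i}{\mathrm ds^i}\Big|_{s=0}\pi(y+u(s))=D^i\pi(y)\big[\dot u(0)^{\otimes i}\big]+R_i(y,u).
\]
Here $R_i$ is a linear combination of distributional derivatives of $\pi$ of order less than $i$, with coefficients that are polynomial in $u$. By the uniform bound, the limit lies in $L^q(U\times O)$.

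Suppose inductively that the derivatives of order less than $i$ lie in $L^q_{\mathrm{loc}}$. Then $D^i\pi(y)[\dot u(0)^{\otimes i}]\in L^q(U\times O)$. Integrate this against test functions $\psi$ on $O$. The tensors $\int\psi(u)\,\dot u(0)^{\otimes i}\,\mathrm du$ span all symmetric $i$-tensors, since a non-zero polynomial does not vanish on an open set. Thus $D^i\pi\in L^q(U)$.

We conclude that $\pi\in W^{3,q}_{\mathrm{loc}}(\R^e)$, and the claim follows from Morrey's embedding.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}\label{pf:noise}
Choose $a\geq1$ with $r-\nu+1-\eta<a<r-\nu+1$, choose $b\in(a+\nu-1,r)$, and take $M$ from Lemma~\ref{lem:local}. Let $L=\lceil n^{2r/(2r+1)}\rceil$ and $\ell=L/n$, so that $L\ell^{2r}$ is bounded above and below. Let $\mathcal W$ consist of the first $(M+1)L$ sampling times from $t$ onwards, and let $p$ be the Taylor polynomial of $x$ at $t$.

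Take an $\ell^r$-net of the bounded set of possible Taylor polynomials. Its size is polynomial in $n$. Let $q$ be the element of the net for which $f(q(s-t))$, $s\in\mathcal W$, fits the data best in least squares, and put $\hat x_t=q(0)$. Compare $q$ with the element of the net nearest to $p$, and bound the Gaussian cross terms by a union bound over the net. Together with \eqref{eq:taylor}, this gives the usual oracle inequality: with probability at least $1-1/n$,
\[
\sum_{s\in\mathcal W}\big|f(q(s-t))-f(p(s-t))\big|^2\leq C\,(L\ell^{2r}+\log n).
\]

The set $\mathcal W$ is a disjoint union of $L$ arithmetic progressions of step $\ell$ and length $M+1$. On one of them, all differences are at most $C\ell^r\sqrt{\log n}$, which is at most $\ell^b$ for large $n$. Apply Lemma~\ref{lem:local} after recentring $p$ and $q$ at the first point of this progression, which lies within $\ell$ of $t$. This gives $|q(0)-p(0)|\leq C\ell^a\leq Cn^{-a/(2r+1)}$, as claimed.\qed

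\begin{thebibliography}{99}

\bibitem{BGS} K.~Bara\'nski, Y.~Gutman and A.~\'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity}, \textbf{33}:4940--4966, 2020.

\bibitem{CAR} G.~Chen et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. \emph{ICML}, 2024.

\bibitem{COM} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, \textbf{36}:287--314, 1994.

\bibitem{DJ} M.~E.~Davies and C.~J.~James. Source separation using single channel ICA. \emph{Signal Processing}, \textbf{87}:1819--1832, 2007.

\bibitem{ERK} J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Process.\ Lett.}, \textbf{11}:601--604, 2004.

\bibitem{GAR} C.~Garcia, L.~Perea Dur\'an, A.~Venezia and A.~Conradie. From the stochastic embedding sufficiency theorem to a superspace diffusion framework. arXiv:2603.20423, 2026.

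\bibitem{HAL} H.~H\"alv\"a, S.~Le~Corff, L.~Leh\'ericy, J.~So, Y.~Zhu, E.~Gassiat and A.~Hyv\"arinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. \emph{NeurIPS}, 2021.

\bibitem{HSY} B.~R.~Hunt, T.~Sauer and J.~A.~Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull.\ Amer.\ Math.\ Soc.}, \textbf{27}:217--238, 1992.

\bibitem{HYM} A.~Hyv\"arinen and H.~Morioka. Nonlinear ICA of temporally dependent stationary sources. \emph{PMLR}, \textbf{54}:460--469, 2017.

\bibitem{HYP} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks}, \textbf{12}:429--439, 1999.

\bibitem{JL} M.~Joannides and F.~LeGland. Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. \emph{Proc.\ 36th IEEE Conf.\ on Decision and Control}, 1997.

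\bibitem{KAL} O.~Kallenberg. \emph{Foundations of Modern Probability}. Second edition, Springer, 2002.

\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat.\ Nauk}, \textbf{14}.2:3--86, 1959.

\bibitem{LEV} D.~N.~Levin. Performing nonlinear blind source separation with signal invariants. arXiv:0904.0643, 2009.

\bibitem{LM} M.~L\"owe and H.~Matzinger. Scenery reconstruction in two dimensions with many colors. \emph{Ann.\ Appl.\ Probab.}, \textbf{12}:1322--1347, 2002.

\bibitem{PIT} L.~D.~Pitt. Local times for Gaussian vector fields. \emph{Indiana Univ.\ Math.\ J.}, \textbf{27}:309--330, 1978.

\bibitem{SYC} T.~Sauer, J.~A.~Yorke and M.~Casdagli. Embedology. \emph{J.\ Stat.\ Phys.}, \textbf{65}:579--616, 1991.

\bibitem{SO} A.~Schell and H.~Oberhauser. Nonlinear independent component analysis for discrete-time and continuous-time signals. \emph{Ann.\ Statist.}, \textbf{51}:487--518, 2023. Numbering as in arXiv:2102.02876.

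\bibitem{STA} J.~Stark, D.~S.~Broomhead, M.~E.~Davies and J.~Huke. Delay embeddings for forced systems. II. Stochastic forcing. \emph{J.\ Nonlinear Sci.}, \textbf{13}:519--577, 2003.

\bibitem{TAK} F.~Takens. Detecting strange attractors in turbulence. \emph{Lecture Notes in Math.}, \textbf{898}:366--381, 1981.

\bibitem{VZ} A.~van der Vaart and H.~van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J.\ Mach.\ Learn.\ Res.}, \textbf{12}:2095--2119, 2011.

\bibitem{WS} K.~Wang and A.~Seigal. Identifiability of overcomplete independent component analysis. \emph{Bernoulli}, \textbf{32}:1713--1736, 2026.

\end{thebibliography}

\end{document}
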